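# Unequal Epochs in Dynamic Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated algorithms that allow agents to run different numbers of local epochs usually normalize the difference away. We ask whether it can instead be used to track a drifting model. For least-squares risks with condition number $\kappa$ and a slow random walk, we measure an algorithm by the worst-case ratio of its steady-state error to that of the centralized Kalman filter. Under each of three standard rules for combining unequal epochs, the best ratio is $\Theta(\kappa^{1/4})$, which a single gradient step already attains. Suppose instead that half of the agents run one epoch, the others run about $\kappa$ epochs, and an agent with $E$ epochs is weighted by $E^{-2/3}$. The ratio then falls to $\Theta(\kappa^{1/6})$, and no local spectral filter does better. When the agents have similar Hessians, the standard rules give $\Theta(\kappa^{1/8})$, whereas weights $E^{-1/2}$ give $\Theta(\sqrt{\log\kappa})$. For identical Hessians we determine the optimal leading constant.

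## I. Introduction

A server and a large population of agents wish to follow a vector $w_i^o\in\mathbb R^M$ that changes with the round index $i$. In each round, $L$ agents take part. Participant $\ell$ holds $N$ fresh measurements $y=Xw_{i-1}^o+v$, which define the local risk

$$
P_{\ell,i}(w)=\frac1{2N}\|y-Xw\|^2=\frac12(w-w^o_{\ell,i})^{\mathsf T}H_{\ell,i}(w-w^o_{\ell,i})+\text{const}. \tag{1}
$$

Here $H_{\ell,i}=X^{\mathsf T}X/N$, and $w^o_{\ell,i}$ is the local minimizer. The expected risk is minimized by $w^o_{i-1}$. The objective is to produce iterates $w_i$ with a small mean-square deviation,

$$
\mathrm{MSD}=\limsup_{i\to\infty}\mathbb E\|w_i^o-w_i\|^2 .
$$

Rizk, Vlaski and Sayed [1] study this criterion under a random-walk model. Their algorithm lets agent $k$ run $E_k$ epochs and divides its step-size by $E_k$, so that agents of different capability contribute equally. This raises a question: *must unequal epoch counts be compensated, or can they lower the tracking error?*

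We show that they can, by a polynomial factor in the condition number, provided that they are weighted in a new way. Table I lists the results.

**Table I.** Smallest worst-case ratio of the MSD to that of the Kalman filter, under slow drift. Orders of growth are matched by upper and lower bounds.

| Algorithm | Arbitrary Hessians | Identical Hessians |
|---|---|---|
| Weighting of [1], [2] or [3], any epoch counts | $\kappa^{1/4}$ | $\kappa^{1/8}$ |
| Best weights, at most $J\ge2$ local training lengths | $\kappa^{1/6}$ | $\min_{j\le J}\sqrt j\,\kappa^{1/(8j)}$ |
| Best weights, any number of lengths | $\kappa^{1/6}$ | $(1+o(1))\sqrt{\frac{\ln2}{2\pi}\ln\kappa}$ |
| Any local spectral filter | $\kappa^{1/6}$ | exactly $1$ |

### A. Related Works

FedAvg [2] averages the local models regardless of their epoch counts, while FedNova [3] divides each update by its epoch count. The tracking bounds in [1] and [4] balance a noise term against a drift term. They do not compare the result with the optimal filter, and they do not identify a benefit from unequal epochs.

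Charles and Konečný [5] showed that local training on quadratic risks applies a polynomial filter to the local Hessian. We use this representation. The optimal trade-off between bias and conditioning for one shared filter is found in [6]. Both works concern static problems. Dorn et al. [7] assign different data windows to clients that drift at different rates. Our agents are statistically exchangeable, and it still pays to treat them differently.

In adaptive filtering, the optimal matrix gain for a random walk is classical [8], and neither LMS nor RLS dominates the other [9]. Combinations of the two can improve on both and approach the Kalman filter [10], [11]. This is the closest antecedent of our two-type design. We also borrow the representation of fractional powers as mixtures of exponentials [12], and the use of weighted iterate averages as spectral filters [13]. To our knowledge, the ratios in Table I and the separation between equal and unequal epochs are new.

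## II. Algorithm Derivation

We choose units so that the Hessians have eigenvalues in $[1,\kappa]$, with $\kappa\ge2$. Let $\sigma^2$ be the measurement noise variance divided by $N$, and let $\sigma_q^2$ be the drift variance per coordinate. Define

$$
\eta=\frac{\sigma_q\sqrt L}{\sigma},\qquad \theta=\frac{\sigma_q\sigma}{\sqrt L},\qquad \Lambda=\ln\kappa,\qquad c=1-e^{-1}.
$$

Suppose first that all Hessians coincide and $\eta$ is small. Along an eigenvector with eigenvalue $h$, the Kalman filter moves toward the mean local minimizer with gain close to $\eta\sqrt h$. In comparison, $E$ gradient steps of size $\mu\le1/\kappa$ have gain $1-(1-\mu h)^E$. We call $t=\mu E$ the *horizon*. Bernoulli's inequality and $(1-\mu h)^E\le e^{-th}$ give

$$
c\min(1,th)\le 1-e^{-th}\le 1-(1-\mu h)^E\le\min(1,th). \tag{2}
$$

The gain for one horizon is first linear in $h$ and then flat, so it cannot follow $\sqrt h$. A mixture of horizons can, because $\int_0^\infty(1-e^{-th})t^{-3/2}dt=2\sqrt{\pi h}$. Mixing has a cost, since each agent then contributes mainly near $h=1/t$. We therefore leave both horizons and weights free.

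A *design* consists of finitely many *types* $(E,\mu,\alpha)$, with $E\ge1$, $0<\mu\le1/\kappa$ and $\alpha\in\mathbb R$, and a rule that assigns types to participants. Assignments may be deterministic or random. They are i.i.d. over rounds and independent of the data and the drift. We write $\langle\cdot\rangle$ for the average over the type of a uniformly chosen participant.

> **Algorithm 1** (Federated averaging with weighted horizons)
>
> For each round $i=1,2,\ldots$:
>
> 1. Assign a type $(E_\ell,\mu_\ell,\alpha_\ell)$ to each participant $\ell$.
> 2. Participant $\ell$ sets $w_{\ell,0}=w_{i-1}$ and computes $w_{\ell,e}=w_{\ell,e-1}-\mu_\ell\nabla P_{\ell,i}(w_{\ell,e-1})$ for $e=1,\ldots,E_\ell$.
> 3. The server sets $w_i=w_{i-1}+\frac\eta L\sum_{\ell=1}^L\alpha_\ell(w_{\ell,E_\ell}-w_{i-1})$.

The weights may depend on $\eta$, so factoring it out loses no generality. With $F(h)=\alpha[1-(1-\mu h)^E]$, the algorithm reads

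$$
w_i=w_{i-1}+\frac\eta L\sum_{\ell=1}^LF_\ell(H_{\ell,i})(w^o_{\ell,i}-w_{i-1}). \tag{3}
$$

A *filter rule* is a recursion of the form (3) in which each type has an arbitrary bounded measurable function $F$. This class includes proximal local solvers, local momentum and averages of local iterates.

We call a design *conventional* if at least one of the following holds.

- **(a)** All types have the same horizon. This includes [1], where $\mu_\ell=\mu/E_\ell$.
- **(b)** All types have the same weight $\alpha$. This includes FedAvg with any server step-size.
- **(c)** All types have the same product $\alpha t$. This includes FedNova with a common local step-size and any fixed server step-size.

Our lower bounds also cover mini-batches that are drawn uniformly and independently at each local step, as in [1]. Given the data, the drift and the types, the mean of the mini-batch iterate is the full-batch iterate. By Jensen's inequality, mini-batches cannot reduce the MSD.

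## III. Tracking Analysis

### A. Modeling Conditions

**Assumption 1.** The Hessians $H_{\ell,i}$ are i.i.d. and satisfy $I\preceq H_{\ell,i}\preceq\kappa I$. The measurement noise is white Gaussian, independent of the regressors, and independent across agents and rounds. Thus, given the Hessians, the errors $n_{\ell,i}=w^o_{\ell,i}-w^o_{i-1}$ are independent $\mathcal N(0,\sigma^2H_{\ell,i}^{-1})$ vectors.

**Assumption 2.** We have $w_0^o=w_0=0$ and $w_i^o=w_{i-1}^o+q_i$. The $q_i$ are i.i.d. $\mathcal N(0,\sigma_q^2I)$ and independent of the regressors and the noise.

The law of $H=H_{\ell,i}$ is the *population*, and $\bar H=\mathbb EH$. A population is *$\chi$-similar* if $H\preceq\chi H'$ for all $H,H'$ in its support. The case $\chi=1$ means identical Hessians. The case $\chi=\kappa$ imposes no restriction, and the Hessians need not commute.

Let $\mathrm{MSD}^\star$ be the MSD of the conditional mean of $w_i^o$ given all raw data through round $i$, which is the centralized Kalman filter. For a given rule, define

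$$
\mathcal R_\chi=\sup\frac{\mathrm{MSD}}{\mathrm{MSD}^\star},
$$

where the supremum is over all dimensions and all $\chi$-similar populations. Throughout, "small $\eta$" means below a threshold that depends only on $\kappa$.

### B. Error Recursion

Put $G(h)=\langle F(h)\rangle$ and $S(h)=\langle F(h)^2\rangle/h$, and write $\bar G=\mathbb EG(H)$ and $\bar S=\mathbb ES(H)$. With $B_i=\frac1L\sum_\ell F_\ell(H_{\ell,i})$, the error $\tilde w_i=w_i^o-w_i$ satisfies

$$
\tilde w_i=(I-\eta B_i)\tilde w_{i-1}-\frac\eta L\sum_\ell F_\ell(H_{\ell,i})n_{\ell,i}+q_i .
$$

The three terms are uncorrelated, so $\Pi_i=\mathbb E\tilde w_i\tilde w_i^{\mathsf T}$ obeys

$$
\Pi_i=\mathbb E[(I-\eta B_i)\Pi_{i-1}(I-\eta B_i)]+\sigma_q^2(I+\bar S). \tag{4}
$$

This map preserves the semidefinite order and $\Pi_0=0$. Hence $\operatorname{tr}\Pi_i$ increases to the MSD.

**Lemma 1.**

1. $\mathrm{MSD}^\star\ge\theta\operatorname{tr}\bar H^{-1/2}$.
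2. If $0\le F\le F_1$ for all types, $G\ge G_0>0$ and $\eta F_1^2<2G_0$, then
$$
\mathrm{MSD}\le\frac{\theta\operatorname{tr}[\bar G^{-1}(I+\bar S)]}{2-\eta F_1^2/G_0}.
$$
3. For a scalar population $h$, define
$$
\rho=\frac{(1+\mathbb ES(h))\sqrt{\mathbb Eh}}{2\,\mathbb EG(h)},
$$
with $\rho=\infty$ if $\mathbb EG(h)\le0$. If $\eta\kappa^2<2$, every filter rule satisfies
$$
\mathrm{MSD}\ge\frac{\theta\rho}{\sqrt{\mathbb Eh}},\qquad\text{while}\qquad \mathrm{MSD}^\star\le\frac{\theta}{(1-\eta\kappa^2/2)\sqrt{\mathbb Eh}}.
$$

*Proof.* Part 1 is a posterior Cramér–Rao bound [14]. Given the data, $(w_1^o,\ldots,w_i^o)$ is Gaussian, with a precision matrix that is affine in the Hessians. Matrix inversion is operator convex. Replacing every Hessian by $\bar H$ can therefore only reduce the expected posterior covariance.

After this replacement, the variance along an eigenvector with eigenvalue $h$ follows $m\mapsto mr/(m+r)+\sigma_q^2$, where $r=\sigma^2/(Lh)$. It converges to the positive root of

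$$
m^2=\sigma_q^2(m+r), \tag{5}
$$

which is at least $\sigma_q\sqrt r=\theta/\sqrt h$.

For part 2, we have $\mathbb EB_i=\bar G$ and $B_i\bar G^{-1}B_i\preceq(F_1^2/G_0)I$. Multiplying (4) by $\bar G^{-1}$ and taking traces gives

$$
\operatorname{tr}\bar G^{-1}\Pi_i\le\operatorname{tr}\bar G^{-1}\Pi_{i-1}-\eta(2-\eta F_1^2/G_0)\operatorname{tr}\Pi_{i-1}+\sigma_q^2\operatorname{tr}[\bar G^{-1}(I+\bar S)].
$$

Average over $i$ and use $\sigma_q^2/\eta=\theta$.

For part 3, (4) gives $\Pi_i\ge(1-2\eta\bar G)\Pi_{i-1}+\sigma_q^2(1+\bar S)$. Letting $i\to\infty$ proves the first bound. For the second, apply part 2 to the rule $F(h)=h/\sqrt{\mathbb Eh}$, which cannot outperform the conditional mean. ∎

For a rule with finite $\mathcal R_\chi$, set $R=\mathcal R_\chi/(1-\eta\kappa^2/2)$. Part 3 shows that $\rho\le R$ for every $\chi$-similar scalar population. Write $f(h)=F(h)/\sqrt h$. For the population concentrated at $h$, the condition $\rho\le R$ becomes

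$$
1+\langle f(h)^2\rangle\le2R\langle f(h)\rangle. \tag{6}
$$

In particular, $R\ge1$ and $1/(2R)\le\langle f(h)\rangle\le2R$.

The next lemma treats the three conventions together. Let $\mathcal T_1$ consist of the scalar populations concentrated at $\kappa$ or at a power of two in $[1,\kappa]$. Let $\mathcal T_2$ consist of those equal to $\kappa$ with probability $2^{-n}$ and to $1$ otherwise, for integers $n$ with $1\le2^n\le2\kappa$.

**Lemma 2.** Every conventional design satisfies

$$
\max_{\mathcal T_1}\rho\ge\frac{\kappa^{1/8}}{12.7},\qquad \max_{\mathcal T_1\cup\mathcal T_2}\rho\ge\frac{\kappa^{1/4}}{21.3}.
$$

*Proof.* Suppose that $\rho\le R<\infty$ on $\mathcal T_1$. In cases (b) and (c), the weights have a common sign, which is positive by (6). Put $\hat\alpha=\alpha$ in these cases and $\hat\alpha=\langle\alpha^2\rangle^{1/2}$ in case (a). Define

$$
\hat f(h)=\frac{\hat\alpha\min(1,th)}{\sqrt h},\qquad a=\langle\hat f(1)\rangle,\qquad b=\sqrt\kappa\,\langle\hat f(\kappa)\rangle .
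$$

By (2), $\langle f\rangle\le\langle\hat f\rangle$ and $\langle f^2\rangle\ge c^2\langle\hat f^2\rangle$. When $h$ changes by a factor of at most two, $\hat f$ changes by a factor of at most $\sqrt2$. Therefore (6) on $\mathcal T_1$ implies

$$
\langle\hat f(h)^2\rangle\le R'\langle\hat f(h)\rangle\quad\text{for all }h\in[1,\kappa],\qquad R'=4\sqrt2R/c^2. \tag{7}
$$

We claim that $ab\le32R'^2$. In cases (a) and (c),

$$
\hat f(h)=A\min(h,\tau)/\sqrt h,
$$

where $\tau=1/t$ and $A=\hat\alpha t$ is the same for all types. In case (b), the function $h\mapsto\hat f(\kappa/h)$ has this form, with $\tau=\kappa t$ and $A=\alpha/\sqrt\kappa$. The reflection $h\mapsto\kappa/h$ preserves both (7) and the product $ab$, so it suffices to treat the displayed form.

Let $U(h)=\langle\min(h,\tau)\rangle$, so that $ab=A^2U(1)U(\kappa)$. For almost every $h\in[1,\kappa]$, (7) gives

$$
U'(h)=\Pr(\tau>h)\le\frac{\langle\min(h,\tau)^2\rangle}{h^2}\le\frac{R'}A\,h^{-3/2}U(\kappa).
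$$

Put $h_1=\max\{1,(4R'/A)^2\}$. Integrating from $h_1$ to $\kappa$ yields $U(\kappa)\le2U(h_1)$, and this is trivial if $h_1>\kappa$.

If $h_1>1$, the bounds $U(1)\le1$ and $U(h_1)\le h_1$ give $ab\le32R'^2$. If $h_1=1$, then (7) and the Cauchy–Schwarz inequality give $AU(1)\le R'$, so $ab\le2R'^2$. The claim follows, and hence

$$
ab\le6414R^2. \tag{8}
$$

By (6), $a\ge1/(2R)$ and $b\ge\sqrt\kappa/(2R)$. Together with (8), these prove the first assertion.

Now suppose that $\rho\le R$ also holds on $\mathcal T_2$. Since $a\le b\le\kappa a$, some population in $\mathcal T_2$ has probability $p\in[a/(2b),a/b]$ at $\kappa$. For this population, $\mathbb EG\le a+pb\le2a$ and $\mathbb Eh\ge\kappa a/(2b)$. Thus $R^2\ge\kappa/(32ab)$, and (8) proves the second assertion. ∎

### C. Arbitrary Hessians

**Theorem 1.** For small $\eta$, the following statements hold.

1. Every conventional design has $\mathcal R_\kappa\ge\kappa^{1/4}/22$. A design in which all agents run one epoch has $\mathcal R_\kappa\le\kappa^{1/4}$.
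2. The design that assigns, with probability $1/2$ each, the types
$$
(E,\mu,\alpha)=(1,\ 1/\kappa,\ \kappa^{2/3})\qquad\text{and}\qquad(\lceil\kappa\rceil,\ 1/\kappa,\ 1)
$$
has $\mathcal R_\kappa\le1.5\,\kappa^{1/6}$.
3. Every filter rule has $\mathcal R_\kappa\ge0.3\,\kappa^{1/6}$.

*Proof.* The lower bound in part 1 follows from Lemma 2. For the upper bound, use one epoch with $F(h)=\kappa^{-1/4}h$. Lemma 1 bounds the ratio by $1+O(\eta)$ times

$$
\max_{m\in[1,\kappa]}\frac{1+\kappa^{-1/2}m}{2\kappa^{-1/4}\sqrt m}=\frac{\kappa^{1/4}+\kappa^{-1/4}}2<\kappa^{1/4}.
$$

In part 2, the first type has $F(h)=\kappa^{-1/3}h$. The second has $c\le F\le1$ by (2). Consequently,

$$
\bar G\succeq\tfrac12(cI+\kappa^{-1/3}\bar H),\qquad I+\bar S\preceq\tfrac12(3I+\kappa^{-2/3}\bar H).
$$

Both bounds are affine in $\bar H$, so no commutativity of the local Hessians is needed. Lemma 1 bounds the ratio by $1+O(\eta)$ times

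$$
\max_{m\in[1,\kappa]}\frac{\sqrt m\,(3+\kappa^{-2/3}m)}{2(c+\kappa^{-1/3}m)}\le\Big(\frac3{4\sqrt c}+\frac12\Big)\kappa^{1/6}<1.45\,\kappa^{1/6}.
$$

The first term uses the arithmetic–geometric mean inequality in the denominator. The second uses $m\le\kappa$.

For part 3, put $a=G(1)$ and $b=G(\kappa)$. By (6), both are positive and $b\le2R\sqrt\kappa$. Let $h=\kappa$ with probability $p=a/(a+b)$, and let $h=1$ otherwise. With $x=pb=(1-p)a$, we have

$$
\mathbb EG=2x,\qquad\mathbb ES\ge(1-p)a^2\ge x^2,\qquad\mathbb Eh\ge\kappa x/b .
$$

It follows that

$$
R\ge\frac{1+x^2}{4\sqrt x}\sqrt{\frac\kappa b}\ge\frac14\sqrt{\frac\kappa b}.
$$

Substituting the bound on $b$ gives $R^3\ge\sqrt\kappa/32$, and $32^{-1/3}>0.31$. ∎

Under the conventional weightings, local epochs improve the worst case by at most a constant factor. Two types suffice to obtain the optimal exponent. The agents with long horizons keep the gain from collapsing in flat directions. The agents with one epoch supply a gain proportional to curvature, which gives rare informative agents enough weight.

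### D. Similar Hessians

When the Hessians are comparable, more horizons continue to help. Define

$$
\Psi_J=\min_{1\le j\le J}\sqrt j\,\kappa^{1/(8j)}.
$$

Then $\Psi_1=\kappa^{1/8}$, and $\Psi_J=\Theta(\sqrt{\ln\kappa})$ once $J\ge\Lambda/4$.

**Theorem 2.** For small $\eta$ and all $J\ge1$ and $\chi\ge1$, the following statements hold.

1. Some design with at most $J$ horizons and weights $\alpha\propto t^{-1/2}$ has $\mathcal R_\chi\le3\chi^{3/2}\Psi_J$.
2. Every design with at most $J$ horizons has $\mathcal R_\chi\ge\Psi_J/8$.
3. Every conventional design, with any number of horizons, has $\mathcal R_\chi\ge\kappa^{1/8}/13$.

*Proof.* Part 3 follows from Lemma 2.

For part 1, consider any design with positive weights, and put

$$
\rho_0=\max_{h\in[1,\kappa]}\frac{1+\langle f(h)^2\rangle}{2\langle f(h)\rangle},\qquad \Gamma(h)=\Big\langle\frac{\alpha th}{1+th}\Big\rangle .
$$

The function $\Gamma$ is operator monotone, because matrix inversion reverses order. It satisfies $\Gamma(h/\chi)\ge\Gamma(h)/\chi$, and (2) gives $\Gamma\le G\le2\Gamma$. Thus $\bar G\succeq\Gamma(H/\chi)\succeq G(H)/(2\chi)$ for every $H$ in the support. Since also $\bar H\preceq\chi H$,

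$$
\operatorname{tr}[\bar G^{-1}(I+\bar S)]\le2\chi\,\mathbb E\operatorname{tr}[G(H)^{-1}(I+S(H))]\le4\chi\rho_0\,\mathbb E\operatorname{tr}H^{-1/2}\le4\chi^{3/2}\rho_0\operatorname{tr}\bar H^{-1/2}.
$$

Lemma 1 now gives $\mathcal R_\chi\le(2+O(\eta))\chi^{3/2}\rho_0$.

Let $j$ attain the minimum in $\Psi_J$. Use $j$ equiprobable types with

$$
t_r=\kappa^{-(r-1/2)/j},\quad E_r=\lceil\kappa t_r\rceil,\quad\mu_r=t_r/E_r,\quad\alpha_r=At_r^{-1/2},\qquad r=1,\ldots,j.
$$

By (2), type $r$ has $f(h)\in[c,1]\cdot Ae^{-|\ln(t_rh)|/2}$. Every $h\in[1,\kappa]$ satisfies $|\ln(t_rh)|\le\Lambda/(2j)$ for some $r$. Hence

$$
\langle f\rangle\ge cA\kappa^{-1/(4j)}/j,\qquad\langle f^2\rangle\le A\langle f\rangle .
$$

Choosing $A=\Psi_J/\sqrt c$ gives $\rho_0\le\Psi_J/\sqrt c<1.26\,\Psi_J$, which proves part 1.

For part 2, let $\psi(z)=2z-z^2$ and $\psi_+=\max(\psi,0)$. Inequality (6) reads $1\le R^2\langle\psi(f/R)\rangle$. Replacing negative weights by zero preserves it.

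Group the types by horizon. Let group $r$ have probability $p_r$, and let $f_r$ be the mean of $f$ within that group. By (2), $f_r(h)\in[c,1]\cdot A_re^{-|\ln(t_rh)|/2}$ for some $A_r\ge0$. With $s_r=R^2p_r$, concavity of $\psi$ gives $1\le\sum_rs_r\psi(f_r/R)$, and therefore

$$
1\le\sum_r\min\{1,\ s_r\psi_+(f_r(h)/R)\}. \tag{9}
$$

For $0<u<1$, the event $\psi(f_r/R)>u$ requires $u/2<f_r/R<2$. This confines $|\ln(t_rh)|$ to an interval of length $2\ln(4/(cu))$. It therefore confines $\ln h$ to a set of measure at most $4\ln(4/(cu))$, whatever the value of $A_r$.

The integral of the $r$-th term of (9) over $\ln h\in[0,\Lambda]$ is thus at most

$$
s_r\int_0^{\min(1,1/s_r)}4\ln\frac4{cu}\,du\le4\ln(1+18s_r).
$$

Indeed, the left side equals $4\ln(4es_r/c)$ if $s_r\ge1$ and $4s_r\ln(4e/c)$ otherwise, and $4e/c<18$. Summing over $r$ and applying Jensen's inequality, we obtain $\Lambda\le4J\ln(1+18R^2/J)$, that is,

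$$
R^2\ge\frac J{18}\big(\kappa^{1/(4J)}-1\big). \tag{10}
$$

If $\Lambda\ge4J$, then (10) gives $R^2\ge c\Psi_J^2/18$. Otherwise, taking $j=\lceil\Lambda/4\rceil$ gives $\Psi_J^2\le e(1+\Lambda/4)$. Since $R\ge1$, and $R^2\ge\Lambda/72$ by (10), we get $\Psi_J^2\le19eR^2$. In both cases $R\ge\Psi_J/7.2$. ∎

In the design of part 1, $E_r$ is within a factor of two of $\kappa t_r$. The server therefore divides each update by roughly the square root of its epoch count. For identical Hessians, this weighting also attains the optimal constant.

**Theorem 3.** As first $\eta\to0$ and then $\kappa\to\infty$,

$$
\inf_{\text{designs}}\mathcal R_1=(1+o(1))\sqrt{\frac{\ln2}{2\pi}\ln\kappa}.
$$

*Proof.* Let $\varphi(y)=(1-\exp(-e^y))e^{-y/2}$. The substitution $u=e^y$ gives $\int\varphi=2\sqrt\pi$ and $\int\varphi^2=2\ln2$. Put

$$
Z=\frac{(\int\varphi)^2}{\int\varphi^2}=\frac{2\pi}{\ln2}>9 .
$$

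The logarithmic derivative of $\varphi$ is $u/(e^u-1)-1/2$. Hence $\varphi$ is unimodal, with its mode in $(0,1)$. Also, $\varphi(y)\in[c,1]\cdot e^{-|y|/2}$.

We first show that, for every $A\ge0$ and every interval $\mathcal I$,

$$
\int_{\mathcal I}\psi(A\varphi(y))\,dy\le Z. \tag{11}
$$

For $\mathcal I=\mathbb R$, this follows by maximizing a quadratic in $A$. The integrand is negative only on an interval around the mode, which may be empty. If $\mathcal I$ contains that interval, enlarging $\mathcal I$ to $\mathbb R$ cannot decrease the integral.

Otherwise, all positive contributions lie on one side of the mode. As in the proof of Theorem 2, the part of $\{\psi(A\varphi)>u\}$ on that side has measure at most $1+2\ln(4/(cu))$. The integral is then at most $3+2\ln(4/c)<7$. This proves (11).

Set $s=\Lambda/(\Lambda-1)$. Whenever $\mu h\le1/\Lambda$, we have $-\ln(1-\mu h)\le s\mu h$, and so

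$$
1-e^{-th}\le1-(1-\mu h)^E\le s(1-e^{-th}). \tag{12}
$$

This holds for every type when $h\le\kappa/\Lambda$. With $D=|\alpha|\sqrt t$, it implies

$$
2Rf-f^2\le(Rs)^2\,\psi\Big(\frac{D\varphi(\ln(th))}{Rs}\Big).
$$

Integrating (6) over $\ln h\in[0,\Lambda-\ln\Lambda]$ and using (11) gives $\Lambda-\ln\Lambda\le R^2s^2Z$. This is the lower bound.

For the upper bound, draw $\ln t$ uniformly from a grid of spacing $1/\Lambda$ in $[-\Lambda-\sqrt\Lambda,\sqrt\Lambda]$. Set $\alpha=At^{-1/2}$, and take $E$ large enough that (12) holds on all of $[1,\kappa]$. Since $\varphi$ is unimodal with exponential tails, the Riemann sums converge uniformly in $h$:

$$
\langle f\rangle=(1+o(1))\frac{2\sqrt\pi A}\Lambda,\qquad\langle f^2\rangle=(1+o(1))\frac{2A^2\ln2}\Lambda .
$$

The choice $A^2=\Lambda/(2\ln2)$ gives $\rho_0=(1+o(1))\sqrt{\Lambda/Z}$. For identical Hessians, Lemma 1 gives $\mathcal R_1\le(1+O(\eta))\rho_0$. ∎

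The remaining logarithmic loss arises because each agent reports only its last iterate. It disappears if each agent mixes the horizons itself.

**Proposition 1.** Let $\eta>0$ be arbitrary, put $\beta=\eta^2\kappa$, and let $C_n$ be the Catalan numbers. The numbers

$$
\pi_k=\sum_{n\ge0}C_n\binom{2n+k}{k}\frac{\beta^k}{(2+\beta)^{2n+k+1}},\qquad k\ge0,
$$

sum to one. Suppose that every agent uses step-size $1/\kappa$ and returns $\sum_k\pi_kw_{\ell,k}$, and that the server averages these vectors. Then $\mathcal R_1=1$.

*Proof.* For $x\ge0$, the series $\zeta(x)=\sum_nC_n(2+x)^{-2n-1}$ is the root in $(0,1]$ of $\zeta^2-(2+x)\zeta+1=0$. Expanding in $z$ gives $\zeta(\beta(1-z))=\sum_k\pi_kz^k$. At $z=1$, this shows that $\sum_k\pi_k=1$.

At $z=1-h/\kappa$, it shows that the rule has gain $g=1-\zeta(\eta^2h)$ along an eigenvector with eigenvalue $h$. Thus $g^2/(1-g)=\eta^2h=\sigma_q^2/r$. By (5), the steady-state Kalman gain $m/(m+r)$ solves the same equation, which has a unique root in $(0,1)$. The gains coincide, and so do the limiting variances. ∎

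The weights $\pi_k$ do not depend on the Hessian. Stopping after $E$ epochs and placing the remaining weight on the last iterate changes the gain by at most $(1-1/\kappa)^E$.

## IV. Analysis of a Fixed Population

In the preceding bounds, the design is chosen before the population. One might hope to close the gap by tuning a conventional design to the problem at hand. The following example shows that this is not possible in general.

**Corollary 1.** For each $\kappa$, there is a population with the following property for small $\eta$. Every conventional design, even one chosen with full knowledge of that population, satisfies

$$
\frac{\mathrm{MSD}}{\mathrm{MSD}^\star}\ge\frac{\kappa^{1/4}}{264\log_2\kappa}.
$$

On the same population, the two-type design of Theorem 1 has ratio at most $1.5\,\kappa^{1/6}$.

*Proof.* The family $\mathcal T=\mathcal T_1\cup\mathcal T_2$ has at most $2\log_2\kappa+4\le6\log_2\kappa$ members. Form a diagonal Hessian with $n_T=\lceil\sqrt{\mathbb E_Th}\rceil$ independent entries of law $T$ for each $T\in\mathcal T$. Then $1\le n_T/\sqrt{\mathbb E_Th}\le2$.

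The problem separates across coordinates, so part 3 of Lemma 1 gives

$$
\mathrm{MSD}\ge\theta\max_{\mathcal T}\rho,\qquad\mathrm{MSD}^\star\le\frac{2|\mathcal T|\,\theta}{1-\eta\kappa^2/2}.
$$

Lemma 2 proves the first assertion, and Theorem 1 proves the second. ∎

## V. Conclusion

Unequal epoch counts can improve federated tracking, even among statistically exchangeable agents. The three conventional weightings lose this benefit. Weights proportional to $E^{-2/3}$ attain the optimal order $\kappa^{1/6}$ for arbitrary Hessians, and weights proportional to $E^{-1/2}$ attain the order $\sqrt{\log\kappa}$ for similar Hessians.

These results concern least-squares risks, slow drift, and a server that stores only the current model. They do not charge for local computation. The upper bounds use the fact that the local minimizers are centered at the true model, and they do not cover the bias caused by persistent agent-specific offsets. The optimal ratio for intermediate values of $\chi$ remains to be determined.
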